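# When Discounting Can Replace a Deadline: Polynomial Time versus PSPACE in MDPs with Bounded Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning algorithms solve discounted problems, while agents are scored by their undiscounted return up to a deadline $T$. We ask when the first kind of problem can stand in for the second. We consider an explicitly given Markov decision process (MDP) with $n$ states and expected partial returns in $[-1,1]$, with $T$ written in binary. Rewards count in full before $T$ and are discounted by $\gamma$ afterwards, so $\gamma=0$ is a hard deadline.

Using a control version of Taylor expansions of discount factors, we compute the optimal value within $4n(1-\gamma)+\varepsilon$ by solving $\mathrm{poly}(n,\log T,1/\varepsilon)$ discounted problems. Conversely, for all fixed $\varepsilon,\kappa\in(0,1/2)$, it is PSPACE-complete to distinguish optimal value at least $1-\varepsilon$ from at most $\varepsilon$ when $1/(1-\gamma)\le n^{1-\kappa}$. This holds with rewards in $\{-1,0,1\}$ and every partial return from the initial state in $\{0,1\}$. In particular, such finite-horizon MDPs admit no nontrivial constant additive approximation in polynomial time unless P = PSPACE.

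## 1. Introduction

Most planning and learning methods in reinforcement learning (RL) are designed for the discounted value
$$V^\pi_\gamma(x)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\;\Big|\;x_0=x\Big].$$
Performance is usually reported as the undiscounted return up to a deadline,
$$\mathbb E_\pi\Big[\sum_{t=0}^{T}r_t\;\Big|\;x_0=x\Big].\tag{1}$$

Tang et al. (2021) approach this mismatch in two steps. They emulate Eqn (1) with a discount factor $\gamma'\approx1-1/T$, and they expand $V^\pi_{\gamma'}$ in a series of $\gamma$-discounted values. The second step comes with error bounds. For a fixed deadline, the first is a heuristic. The exact remedy is to add time to the state, but this multiplies the size of the problem by $T$. Discounted problems, in contrast, can be solved in time polynomial in the *logarithm* of their horizon.

To measure the distance between the two objectives, we interpolate between them:
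$$J_{T,\gamma}(x)=\sup_\pi\ \mathbb E_\pi\Big[\sum_{t<T}r_t+\sum_{t\ge T}\gamma^{t-T}r_t\;\Big|\;x_0=x\Big].\tag{2}$$
For $T=0$ this is the optimal discounted value, and for $\gamma=0$ it is the optimum of Eqn (1). In general, the deadline is extended by a geometric time with mean $1/(1-\gamma)$. We study the following question: *when can Eqn (2) be approximated by solving a number of discounted problems that is polynomial in $\log T$?*

For MDPs with $n$ states and expected partial returns in $[-1,1]$, the answer changes when $1/(1-\gamma)$ is about $n$, however large $T$ is.

- If $1/(1-\gamma)\ge 4n/\varepsilon$, polynomially many discounted problems give the optimal value within $2\varepsilon$ and a policy with loss at most $3\varepsilon$ (Theorem 1).
- If $1/(1-\gamma)\le n^{1-\kappa}$ for a fixed $\kappa>0$, telling values near $1$ from values near $0$ is PSPACE-complete (Theorem 2). Unless P = PSPACE, no polynomial-time combination of discounted solvers can then succeed.

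**Main idea.** In Section 3 we show that value iteration varies slowly in $\log t$, apart from an oscillation of size at most $4n$ times its first increment. Taylor expansions can follow the slow part, which gives the algorithm of Section 4. In Section 5 we show that the oscillating part can carry out any polynomial-space computation. Geometric waiting times write an interactive proof into the elapsed time, and tests for quadratic residues let the MDP read it back.

## 2. Background

An MDP has $n$ states, finitely many actions at each state, rational rewards $r(x,a)$ and rational transition probabilities $p(y|x,a)$. These are listed explicitly. The deadline $T$ and the rational number $\gamma\in[0,1)$ are written in binary. Policies may depend on the whole history, including the time. We write $\|\cdot\|$ for the maximum norm, and $\log$ is the natural logarithm.

The undiscounted Bellman operator
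$$(\mathcal Tv)(x)=\max_a\Big[r(x,a)+\sum_yp(y|x,a)v(y)\Big]$$
is nonexpansive. If $V^*_\gamma$ is the optimal discounted value, then $J_{T,\gamma}=\mathcal T^TV^*_\gamma$. Discounted MDPs are solvable in polynomial time by linear programming (Puterman, 1994).

### 2.1 Bounded returns

We measure errors on the scale of the whole return, using one assumption.

**A.1** For every policy, initial state and $t$, we have $\big|\mathbb E_\pi\sum_{s<t}r_s\big|\le1$.

This covers nonnegative rewards with total at most one. It also covers terminal rewards $g(x_T)\in[0,1]$, by paying the expected increment of $g$ at each step.

### 2.2 Taylor expansions as discounted problems

For $\beta\in[0,1)$, let $\mathcal R_\beta v$ be the unique solution $U$ of
$$U=\mathcal T\big((1-\beta)v+\beta U\big).\tag{3}$$
It is the optimal $\beta$-discounted value for the reward $r+(1-\beta)Pv$. In particular, $\mathcal R_0=\mathcal T$ and $\mathcal R_\gamma0=V^*_\gamma$. If the MDP has a single policy $\pi$, then
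$$\mathcal R_\beta^{K+1}0=\sum_{k=0}^K\big((1-\beta)(I-\beta P^\pi)^{-1}P^\pi\big)^kV^\pi_\beta .$$
This is the $K$th-order expansion of Tang et al. with target discount factor $1$. Powers of $\mathcal R_\beta$ therefore extend their expansion to control.

Let $\mathcal C$ be the set of vectors $v$ such that $|\mathbb E_\pi[\sum_{s<t}r_s+v(x_t)]|\le1$ for all $\pi$, $x_0$ and $t\ge0$.

**Lemma 1.** *Under A.1, $0\in\mathcal C\subseteq[-1,1]^n$, and $\mathcal C$ is invariant under every $\mathcal R_\beta$. If $U=\mathcal R_\beta v$, then $\|\mathcal TU-U\|\le(1-\beta)\|U-v\|$.*

## 3. Taylor Expansions of Optimal Value Functions

In this section we assume A.1 and fix $v\in\mathcal C$. We write $v_t=\mathcal T^tv$ and $\delta=\|v_1-v_0\|$. Complete proofs are in Appendix A.

### 3.1 Regularity in the horizon

**Proposition 1.** *For all integers $t\ge1$ and $h\ge0$,*
$$\|v_{t+h}-v_t\|\le4n\delta+32n\sqrt{h/t}.$$

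Nonexpansiveness alone gives the bound $h\delta$, which is useless when $h$ is exponentially large. Proposition 1 allows $h$ to be a fixed fraction of $t$, and it needs no mixing assumption.

The proof is a pigeonhole argument. Among $2n+1$ starting times, two attain the norm of the increment at the same state with the same sign. Exchanging their endpoints bounds the increment over lag $h$ by the average of the increments over lags $h-u$ and $h+u$. Strict concavity of the square root then closes an induction.

### 3.2 Doubling the horizon

Take $U_0\in\mathcal C$ and set $U_k=\mathcal R_\beta U_{k-1}$. Consider a counter that starts at $K\ge1$ and decreases by one with probability $1-\beta$ at each step. Let $N$ be the time at which it reaches zero. For an integer $L\ge1$, let $N'=\min(N,L)$, and let $k'$ be the value of the counter at time $N'$.

**Proposition 2.** *For every integer $t\ge1$ and real $h\ge0$,*
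$$\|U_K-v_{t+L}\|\le\mathbb E\|U_{k'}-v_{t+L-N'}\|\le\|U_0-v_t\|+4n\delta+32n\sqrt{h/t}+2\Pr\big(N\notin[L-h,L]\big).$$

The relative standard deviation of $N$ is at most $K^{-1/2}$. An expansion whose order does not depend on $t$ can thus carry $v_t$ to $v_{2t}$.

## 4. Policy optimization with Taylor expansions

Repeated doubling would pay the error $4n\delta$ once per doubling. Algorithm 1 pays it only once, by first moving to a nearby vector with a much smaller increment. For $T\ge2$ and $\varepsilon\in(0,1)$, set
$$\Lambda=\lceil\log_2T\rceil,\qquad\theta=\lceil600n\Lambda^2/\varepsilon\rceil^{-2},\qquad K=\theta^{-3},\qquad t_1=K+\theta^{-2}.$$

> **Algorithm 1: Taylor expansion planning**
>
> 1. If $T\le t_1+4K$, return $\mathcal T^TV^*_\gamma$.
> 2. Compute $u=\mathcal R_{1-\theta}\,\mathcal T^KV^*_\gamma$.
> 3. Return $\hat u_{T-t_1}$, defined recursively as follows. If $s\le4K$, set $\hat u_s=\mathcal T^su$. Otherwise set
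> $$L=\lfloor s/2\rfloor,\qquad1-\beta=\frac K{(1-\theta)L},\qquad\hat u_s=\mathcal R_\beta^K\hat u_{s-L}.$$

**Theorem 1.** *Assume A.1. Algorithm 1 solves $O(K\Lambda)=\mathrm{poly}(n,\log T,1/\varepsilon)$ discounted problems with the given transitions, and its output is within $4n(1-\gamma)+\varepsilon$ of $J_{T,\gamma}$ at every state. Its running time is polynomial in the input length and $1/\varepsilon$. There is also a randomized policy, computable in polynomial time per step, whose loss for Eqn (2) is at most $8n(1-\gamma)+\varepsilon$.*

The policy runs the counter of Section 3.2. When the counter shows $k$, it follows the stationary optimal policy of the $k$th discounted problem. It consults the true time only at the boundaries of such runs and in the last polynomially many steps before $T$.

## 5. Limits of discounted approximations

Theorem 1 is uninformative when $1/(1-\gamma)$ is below $n$. The next result shows that this range is intractable, apart from a factor $n^\kappa$ in its boundary.

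**Theorem 2.** *Fix $\varepsilon,\kappa\in(0,1/2)$ and a language in PSPACE. A deterministic polynomial-time reduction maps each input to an $n$-state MDP, a state $x_0$ and a deadline $T$ with the following properties.*

1. *Rewards lie in $\{-1,0,1\}$, A.1 holds, and every partial return from $x_0$ is $0$ or $1$.*
2. *For every $\gamma$ with $1/(1-\gamma)\le n^{1-\kappa}$, we have $J_{T,\gamma}(x_0)\ge1-\varepsilon$ if the input is in the language, and $J_{T,\gamma}(x_0)\le\varepsilon$ otherwise.*

*Under A.1, $J_{T,\gamma}$ can be approximated to any fixed accuracy in polynomial space. The gap problem is therefore PSPACE-complete.*

Taking $\gamma=0$ gives the result for Eqn (1). On these instances the constant answer $1/2$ has error at most $1/2$, and achieving any smaller constant is PSPACE-hard.

The rewards can be moved into $[0,1]$ by $r\mapsto(r+1)/2$. Eqn (1) is then hard to optimize within any fixed additive error below $1/4$, although the shifted MDP no longer satisfies A.1.

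We outline the reduction here and give it in full in Appendix C.

### 5.1 Writing with geometric times

We start from a game in which a player and chance assign bits in turn, after which one random constraint is checked (Condon et al., 1997). A polynomial-size MDP cannot store the assignment in its state. We store bit $i$ in the phase $t/S_i \bmod 1$ of the elapsed time, where $S_1\gg S_2\gg\cdots$.

Chance writes its bit by a geometric wait much longer than $S_i$. The agent writes its bit by choosing how long to wait, under a discount that prevents it from changing earlier bits.

### 5.2 Reading with quadratic residues

The MDP can test $t \bmod q$ by entering a cycle of length $q$ and remaining there until the deadline. It can do this only once, and $q$ must be polynomially bounded, whereas the $S_i$ are exponentially large.

Perfect squares connect the two scales. The squares near $Q^2$ are almost evenly spaced, $2Q$ apart, so a shifted copy of them marks a chosen phase of a long period. The agent proves a claim about that phase by reaching a mark quickly. The MDP then checks that the shifted time is a square modulo a few random small primes.

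A nonsquare could pass this check for most small primes. We do not rule this out, but we show that it is rare. For an integer $z$, let $\mu$ be the distribution on primes in $(z,z^{10}]$ with $\mu(p)\propto(\log p)/p$. Call a squarefree integer $d>1$ *deceptive* if it is a nonzero square modulo $p\sim\mu$ with probability greater than $3/4$.

**Proposition 3.** *For all sufficiently large $z$, no $d\le z$ is deceptive. For $z\le D\le\exp(z^{1/1000})$, at most $D^{1/40}$ integers $d\le D$ are deceptive.*

The proof, in Appendix B, is unconditional. Random waits at every scale keep the agent from steering toward the few deceptive times.

## 6. Related work

**Discount factors and random horizons.** The expansion and its representation by geometric times come from Tang et al. (2021). Discounted subproblems with modified rewards are used for control by Efroni et al. (2018) and Jin et al. (2025). Approximating a deadline by a sum of memoryless times is known as maturity randomization (Carr, 1998; Bouchard et al., 2005). The recursion in Proposition 2 follows Crandall and Liggett (1971). Proposition 1 is what makes the error independent of $T$ here. Its pigeonhole step is in the spirit of work on periodic orbits of nonexpansive maps (Lemmens and Nussbaum, 2012).

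**Long horizons.** For nonnegative rewards with bounded total, sample complexity and regret can be independent of the horizon (Li et al., 2021; Zhou et al., 2026). In that setting the optimal values are monotone in the horizon. Theorem 1 does not need monotonicity, and the instances in Theorem 2 are not monotone.

**Complexity of finite-horizon MDPs.** The study of horizons written in binary goes back to Papadimitriou and Tsitsiklis (1987). The closest result is that of Balaji et al. (2019), who prove that finding an exactly optimal action is EXPTIME-complete. Doyen et al. (2014) prove PSPACE-completeness for qualitative synchronization objectives. Neither gives a constant gap, and we know of no earlier PSPACE-hardness result with a constant gap for explicitly given, fully observed, time-homogeneous MDPs.

**Tools.** Encoding data in residues modulo cycle lengths is due to Stockmeyer and Meyer (1973). The proof of Proposition 3 combines the counting argument of Gallagher's larger sieve (1971) with Linnik's standard use of the large sieve to count exceptional characters (see Iwaniec and Kowalski, 2004, Chapter 7).

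## 7. Conclusion

For MDPs with bounded returns, an uncertainty of order $n/\varepsilon$ steps in the deadline lets Taylor expansions reduce planning to polynomially many discounted problems. With an uncertainty of at most $n^{1-\kappa}$ steps, even a rough approximation is PSPACE-complete.

Both results concern worst-case computation with a known model, and we have not optimized the polynomials. The hard instances use exponentially long horizons, exact cycles and rewards that cancel.

# Appendices

## A. Proofs for Sections 2–4

### Proof of Lemma 1

A.1 says that $0\in\mathcal C$, and the case $t=0$ gives $\mathcal C\subseteq[-1,1]^n$. The set $\mathcal C$ is closed and convex. It is invariant under $\mathcal T$, because any $t$-step policy can be extended by one greedy step.

For $v\in\mathcal C$, the contraction $U\mapsto\mathcal T((1-\beta)v+\beta U)$ therefore maps $\mathcal C$ into itself, so its fixed point lies in $\mathcal C$. The last claim follows from Eqn (3) and nonexpansiveness. ∎

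### Proof of Proposition 1

Write $\Delta_t(h)=\|v_{t+h}-v_t\|$. This quantity is nonincreasing in $t$ and is at most $\min(2,h\delta)$. The claim is thus immediate if $h<4n$ or $h/t\ge1/(256n^2)$, which covers $t=1$. We use strong induction on $t$, for all $h$ at once, and assume that neither case holds.

Let $\sigma=\lfloor h/(4n)\rfloor\ge h/(8n)$. The times $t-j\sigma$, for $0\le j\le2n$, lie in $[t-h/2,t]$. For two of them, $s<s'$, the norms $\Delta_s(h)$ and $\Delta_{s'}(h)$ are attained at the same state $x$ with the same sign $\xi$. Put $u=s'-s\in[h/(8n),h/2]$. Then
$$\begin{aligned}2\Delta_t(h)&\le\xi\,(v_{s+h}-v_s+v_{s'+h}-v_{s'})(x)\\&=\xi\,(v_{s'+h}-v_s)(x)+\xi\,(v_{s+h}-v_{s'})(x)\\&\le\Delta_s(h+u)+\Delta_s(h-u).\end{aligned}$$

Since $1\le s<t$, the induction hypothesis applies to both terms. Using $\frac12(\sqrt{1+a}+\sqrt{1-a})\le1-a^2/8$ with $a=u/h$, we obtain
$$\Delta_t(h)\le4n\delta+32n\sqrt{h/s}\,\Big(1-\frac1{512n^2}\Big).$$
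Finally, $\sqrt{s/t}\ge s/t\ge1-h/(2t)\ge1-1/(512n^2)$, which completes the induction. ∎

### Proof of Proposition 2

Let $D(k,s)=\|U_k-v_{t+s}\|$, which is at most $2$ by Lemma 1. For $k,s\ge1$, Eqn (3) gives
$$D(k,s)\le(1-\beta)D(k-1,s-1)+\beta D(k,s-1).$$
Iterating from $(K,L)$ until one coordinate vanishes proves the first inequality.

If $N\in[L-h,L]$, the iteration ends at $(0,L-N)$, where $D\le\|U_0-v_t\|+\Delta_t(L-N)$. We apply Proposition 1 on this event and use $D\le2$ on its complement. ∎

### Proof of Theorem 1

Step 1 is exact, so assume $T>t_1+4K$. Write $J_t=J_{t,\gamma}$ and $u_s=\mathcal T^su$.

**Smoothing.** Lemma 1 gives $\|J_1-J_0\|\le1-\gamma$ and $\|u_1-u_0\|\le2\theta$. Apply Proposition 2 to the orbit $(J_t)$ with a counter starting at $1$, $\beta=1-\theta$, $t=\theta^{-3}$ and $L=h=\theta^{-2}$. Markov's inequality gives $\Pr(N>L)\le\theta$. By nonexpansiveness, for all $s\ge0$,
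$$\|u_s-J_{t_1+s}\|\le E_0:=4n(1-\gamma)+34n\sqrt\theta.\tag{4}$$

**Doubling.** In a recursive step we have $L\ge2K$, so $\beta\in[0,1)$. The counter satisfies $\mathbb EN=(1-\theta)L$ and $\operatorname{Var}N\le L^2/K$. By Chebyshev's inequality,
$$\Pr\big(N\notin[(1-2\theta)L,L]\big)\le\theta.\tag{5}$$
Apply Proposition 2 to the orbit $(u_s)$ with $t=s-L\ge L$ and $h=2\theta L$. The step adds an error of at most
$$8n\theta+32n\sqrt{2\theta}+2\theta\le56n\sqrt\theta.$$
The recursion has depth at most $\Lambda$, so $\|\hat u_s-u_s\|\le E_1:=56\Lambda n\sqrt\theta$ for all $s\le T$. The same number bounds the expectation in Proposition 2 at each recursive step. The error of the output is at most $E_0+E_1\le4n(1-\gamma)+\varepsilon$.

**Cost.** There are $O(K\Lambda)$ discounted solves. Given its optimal policy, each solution is an affine function of the previous vector, with coefficients of polynomial length. Bit lengths over a common denominator therefore grow additively, and the total time is polynomial.

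**The policy.** Suppose $t_1+s$ steps remain before $T$. If $s\le4K$, act optimally, using exact dynamic programming followed by an optimal $\gamma$-discounted policy.

Otherwise run a *block*. Compute $U_k=\mathcal R_\beta^k\hat u_{s-L}$ as in Algorithm 1, and start the counter at $K$. While it shows $k$, play a maximizing action in the equation defining $U_k$. End the block after $N'$ steps and repeat with the new value of $s$.

Eqn (3) and optional stopping give $U_K(x)=\mathbb E[\sum_{j<N'}r_j+U_{k'}(x_{N'})]$. Both bounds of Proposition 2 then yield
$$u_s(x)\le\mathbb E\Big[\sum_{j<N'}r_j+u_{s-N'}(x_{N'})\Big]+2E_1.$$
By Eqn (5), each block reduces $s$ by at least a quarter with conditional probability at least $1-\theta$. At most $3\Lambda$ blocks can do so, so the expected number of blocks is at most $4\Lambda$.

Summing over blocks, and using Eqn (4) at both ends, bounds the loss by
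$$2E_0+8\Lambda E_1\le8n(1-\gamma)+516\Lambda^2n\sqrt\theta\le8n(1-\gamma)+\varepsilon.\qquad∎$$

## B. Proof of Proposition 3

Let $y=z^{10}$. We use Mertens' estimate $\sum_{p\le x}(\log p)/p=\log x+O(1)$ and Chebyshev's estimate $\sum_{p\le x}\log p=O(x)$. The normalizing constant of $\mu$ is thus $9\log z+O(1)$.

We also use the large sieve inequality (Iwaniec and Kowalski, 2004, Theorem 7.13):
$$\sum_{q\le H}\ \sum_{\chi\text{ primitive mod }q}\Big|\sum_{j\le X}A_j\chi(j)\Big|^2\le(X+H^2)\sum_{j\le X}|A_j|^2.$$

**Small $d$.** Consider the $y$ points of $\{1,\dots,z^5\}^2$. To each ordered pair of distinct points, with difference $(a,b)$, attach the integer $a^2-db^2$. It is nonzero and has absolute value at most $dy$.

Let $p\in(z,y]$ be a prime with $d\equiv\omega^2\not\equiv0\pmod p$. Either congruence $a\equiv\pm\omega b$ makes the attached integer divisible by $p$. If both hold, then $p$ divides $a$ and $b$, so the integer is divisible by $p^2$. By Cauchy–Schwarz, each congruence holds for at least $y^2/p-y$ pairs.

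Taking the logarithm of the product of all the attached integers gives
$$\sum_p2(y^2/p-y)\log p\le y^2\log(dy),$$
where the sum is over such primes. Hence $\sum_p(\log p)/p\le\frac12\log(dy)+O(1)$. For $d\le z$, their $\mu$-mass is at most $5.5/9+o(1)<3/4$.

**Large $d$.** Distinct squarefree integers $d>1$ define distinct primitive characters $\chi_d$ of conductor at most $4d$, equal to the Legendre symbol $(d/p)$ at odd primes. If $d$ is deceptive, then $\mathbb E_\mu\chi_d(p)\ge1/2$.

Cover $(z,y]$ by at most $13\log z+1$ blocks $(Y,2Y]\cap(z,y]$, with $Y=2^jz$. For each deceptive $d$, some block satisfies $\sum_p\chi_d(p)(\log p)/p\ge1/4$.

Fix a block and let $\nu=\lceil2\log(4D)/\log Y\rceil$. The $\nu$th power of this sum has the form $\sum_{j\le(2Y)^\nu}A_j\chi_d(j)$, with coefficients independent of $d$. Unique factorization gives
$$\sum_jA_j^2\le\nu!\Big(\sum_p\frac{\log^2p}{p^2}\Big)^\nu\le\Big(\frac{\nu\log^2y}Y\Big)^\nu.$$
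Since $(4D)^2\le(2Y)^\nu$, the large sieve bounds the number of $d\le D$ assigned to this block by $2(32\nu\log^2y)^\nu$.

For large $z$ and $z\le D\le\exp(z^{1/1000})$, we have $32\nu\log^2y\le z^{1/500}$ and $z^\nu\le z(4D)^2\le16D^3$. The total over all blocks is $O(D^{3/500}\log z)$, which is at most $D^{1/40}$. ∎

## C. Proof of Theorem 2

For membership in PSPACE, compute $V^*_\gamma$ and apply $\mathcal T$ a total of $T$ times, rounding each iterate to precision $\varepsilon/T$. By nonexpansiveness, the total error is at most $\varepsilon$.

The rest of this appendix proves hardness. We first construct a base MDP whose objective is to be in a goal state at time exactly $T_0$.

### C.1 The source problem

A *stochastic constraint game* has Boolean variables assigned in order. Each is set either by a player who sees the earlier values or by a fair coin. The game also has an explicit list of constraints, each involving between $1$ and $k$ variables. Its value is the maximum probability that a uniformly random constraint, drawn at the end, is satisfied.

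We use the theorem of Condon et al. (1997) that every PSPACE language has a debate system against a uniformly random opponent, whose verifier uses $O(\log n)$ coins and reads $O(1)$ bits. Listing one constraint per coin string gives the following form: *there are constants $k$ and $s<c$ for which distinguishing value at least $c$ from value at most $s$ is PSPACE-hard.*

Play a constant number of copies in sequence, draw one constraint from each, and accept if at least a fraction $(s+c)/2$ of them hold. In a yes instance, each copy succeeds with probability at least $c$ under optimal play. In a no instance, each succeeds with conditional probability at most $s$, given the earlier copies. By Azuma's inequality, we may therefore assume that the value is at least $1-\varepsilon/10$ or at most $\varepsilon/10$, with $k$ depending only on $\varepsilon$.

By padding, we assume that there are $2m$ variables, that the first $m$ are chance variables appearing in no constraint, and that $m$ exceeds any required constant. Terms $o(1)$ refer to $m\to\infty$ and are uniform over policies.

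### C.2 The base MDP

Choose integers $w\ge160k/\varepsilon$ and $g$ with $(4/5)^g\le\varepsilon/10$. Define the constants
$$\eta=1/w,\qquad F=w!,\qquad\zeta=\eta/(5F),\qquad G=kw/\zeta^4,$$
and the parameters
$$R=4Fm^2,\qquad\rho=R^{10},\qquad S_\ell=\rho^{8m-\ell},\qquad T_0=S_0,\qquad z=R^{2000}.$$

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. The *bit* of a real number $\phi$ is $1$ if the fractional part of $F\phi$ is at least $1/2$, and $0$ otherwise. Its *margin* is the distance from $F\phi$ to $\frac12\mathbb Z$. To *die* is to enter an absorbing non-goal state.

A run starts at time $0$ and passes through four stages.

**Stage 1: levels $\ell=1,\dots,2m$.** Each level begins with a *chance wait*, a state that is left with probability $1/(R^8S_\ell)$ per step. If variable $\ell$ belongs to the player, a second state follows. There the agent either proceeds, or waits one step and dies with probability $1/(RS_\ell)$.

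Let $s_\ell$ be the time at which level $\ell$ starts, $f_\ell$ the time at which its chance wait ends, and $s_{\ell+1}$ the time at which the level ends. Define $b_\ell$ as the bit of $s_{\ell+1}/S_\ell$.

**Stage 2: the claim.** This stage takes three steps.

1. A uniformly random constraint $C$ is drawn.
2. The agent either dies or announces a *claim*. A claim assigns to each variable $\ell\in C$ a number $\hat\phi_\ell\in\{0,1/G,\dots,1-1/G\}$. These numbers must have margin at least $2\eta$, and their bits must satisfy $C$.
3. Independent uniform coefficients $c_\ell\in\{1,\dots,w\}$ are drawn for $\ell\in C$.

The state stores these data. They determine
$$\alpha=\sum_{\ell\in C}\frac{c_\ell}{S_\ell},\qquad\psi=\sum_{\ell\in C}c_\ell\hat\phi_\ell\bmod1\ \in[0,1),$$
$$Q=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\qquad t^\circ=\Big\lceil\frac{\psi+2\zeta^4}\alpha\Big\rceil,\qquad B=Q^2-t^\circ.$$

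**Stage 3: the final wait.** From time $t_c=s_{2m+1}+3$, the agent either stops, or waits one step and dies with probability $\alpha/\zeta^2$. Let $t^*$ be the time at which it stops.

**Stage 4: the test.** Stopping draws $g$ independent primes from a rational distribution within total variation $1/100$ of $\mu$. The run moves to an entry state, and then deterministically to position $0$ of a cycle whose length is the product of these primes. It advances one position per step. Position $j$ is a goal if $T_0-2-j+B$ is a square, possibly zero, modulo each chosen prime. There are no other goals.

Thus a run is at a goal at time $T_0$ exactly when it stops with $t^*+2\le T_0$ and $t^*+B$ is a square modulo each chosen prime.

Each constraint has at most $(Gw)^k$ pairs of a claim and coefficients. Each pair has at most $z^{10g}$ cycles, of length at most $z^{10g}$. All numbers have polynomial length, so the MDP can be constructed in polynomial time.

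### C.3 Preliminary estimates

**Timing.** Call a run *regular* if:

- every chance wait lasts at most $R^9S_\ell$ steps;
- the agent survives at most $R^2S_\ell$ voluntary waits at each level $\ell$;
- the agent survives at most $\zeta/\alpha$ waits in Stage 3.

Under any policy, the first two conditions fail with probability at most $4me^{-R}=o(1)$. The third fails with probability at most $e^{-1/\zeta}$.

Let $i>m$ be the largest index in $C$. Then $1/S_i\le\alpha\le kw/S_i$, and for large $m$,
$$S_i/R\le Q\le S_i,\qquad Q^2/4\le B\le Q^2,\qquad0\le t^\circ\le T_0.\tag{6}$$
On a regular run, the time from $s_\ell$ to $t_c$ is at most $2R^9S_\ell$, by summing a geometric series. The final wait is at most $S_i$. Consequently,
$$F\,(t_c-s_{\ell+1})/S_\ell\le2F/R\le\eta\qquad\text{for all }\ell,\tag{7}$$
$$f_\ell\le t^*\le f_\ell+2R^2S_\ell,\qquad t^*\le s_\ell+3R^9S_\ell\qquad\text{for all }\ell\le i.\tag{8}$$
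Taking $\ell=1$ shows that $t^*+2\le T_0$.

**Chance bits.** A geometric variable with parameter $p$, reduced modulo $S$, gives each residue probability at least $(1-pS)/S$. Given the past, $f_\ell\bmod S_\ell$ is therefore within total variation $R^{-8}$ of uniform. Since $4F$ divides $S_\ell$, each chance bit is within $R^{-8}$ of fair. The margin of the corresponding phase is below $4\eta$ with probability at most $16\eta+o(1)$.

**Marks.** Call $t$ a *mark* if $t+B$ is a perfect square. The marks are $M_j=t^\circ+2Qj+j^2$ for integers $j\ge-Q$. Since $|M_j-t^\circ|\ge Q|j|$, every mark in $[0,T_0]$ has $|j|\le T_0/Q$.

We have $0\le1-2Q\alpha<2\alpha$ and $0\le\alpha t^\circ-\psi-2\zeta^4<\alpha$. For all $|j|\le T_0/Q$, it follows that
$$\big|\alpha M_j-(\psi+2\zeta^4+j)\big|\le\alpha(1+|j|)^2\le\frac{4T_0^2}{Q^3}\le4R^3\rho^{-2m}\le\frac{\zeta^4}2.\tag{9}$$

**Lemma 2.** *Under any policy, the probability that the run is regular, stops, and has $t^*+B$ with deceptive squarefree part is $o(1)$.*

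*Proof.* Fix a possible pair $(i,B)$ and a deceptive $d$. Let $\mathcal E_d$ be the event that level $i$ is reached and some $t\ge0$, with $t+B$ of the form $du^2$, satisfies the inequalities (8) in place of $t^*$. This event depends only on Stage 1.

By Eqn (6), consecutive times of this form are at least
$$2du\ge2\sqrt{dB}\ge\sqrt d\,S_i/R$$
apart. Let $\lambda\le m$ be the largest integer with $\rho^\lambda\le\sqrt d$. Proposition 3 gives $d>z$, so $\lambda\ge1$.

Condition on the history at the start of level $j=i-\lambda+1$. The window $[s_j,s_j+3R^9S_j]$ contains at most $1+3\rho^\lambda/\sqrt d\le4$ candidates for $t$. For a fixed candidate, the chance wait at each level $\ell=j,\dots,i$ must end in $[t-2R^2S_\ell,t]$. Whatever the past, this has probability at most $3R^{-6}\le\rho^{-1/2}$. Hence
$$\Pr(\mathcal E_d)\le4\rho^{-\lambda/2}\le4\rho^{1/2}d^{-1/4}+4\rho^{-m/2}.$$

Only $d\le T_0+B\le\rho^{16m}$ can occur, and $\log\rho^{16m}\le R^2=z^{1/1000}$. Applying Proposition 3 on dyadic ranges gives $\sum d^{-1/4}=O(z^{-1/5})$, where the sum is over deceptive $d$ in this range. Therefore
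$$\sum_d\Pr(\mathcal E_d)\le O(\rho^{1/2}z^{-1/5})+4\rho^{-m/2}\rho^{16m/40}=o(1).$$
The constraint is drawn independently of Stage 1, and each constraint allows at most $(Gw)^k$ values of $B$. A union bound over these finitely many values finishes the proof. ∎

### C.4 Yes instances

The agent follows an optimal strategy for the game, applied to the bits $b_\ell$. At each of its levels, it waits fewer than $S_\ell$ steps so that the fractional part of $Fs_{\ell+1}/S_\ell$ is $1/4$ or $3/4$, as the strategy requires. It dies in Stage 1 with probability at most $m/R=o(1)$.

The total bias of the chance bits is $o(1)$. Except with probability $\varepsilon/10+16k\eta+o(1)$, Stage 1 is regular, the bits satisfy $C$, and the phases of all variables in $C$ have margin at least $4\eta$.

The agent knows $t_c$ when it makes its claim. It takes $\hat\phi_\ell$ to be the grid point nearest to $t_c/S_\ell$ modulo $1$. By Eqn (7) and $F/G\le\eta$, these numbers have the bits $b_\ell$ and margins at least $2\eta$. They form a valid claim.

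For every choice of coefficients, $\langle\alpha t_c-\psi\rangle\le kw/G=\zeta^4$. The integer $j$ nearest to $\alpha t_c-\psi$ satisfies $|j|\le\alpha T_0+2\le T_0/Q$. Eqn (9) then gives
$$0<\alpha(M_j-t_c)\le4\zeta^4.$$
The agent waits until $M_j$ and stops, dying with probability at most $4\zeta^2$. If it survives, the run is regular and passes every test.

The total failure probability is at most $\varepsilon/10+16k\eta+4\zeta^2+o(1)\le\varepsilon/2$.

### C.5 No instances

Fix any policy. Consider the value of the game given the bits assigned so far, set to zero after death. Its conditional expectation increases by at most $R^{-8}$ per level. The run therefore reaches a constraint satisfied by the bits $b_\ell$ with probability at most $\varepsilon/10+o(1)$.

Suppose that $C$ is violated and Stage 1 is regular. Any claim has the wrong bit at some $\ell\in C$. Put $x=t_c/S_\ell-\hat\phi_\ell$. The margin condition and Eqn (7) give $\langle Fx\rangle\ge\eta$. Every $j\in\{1,\dots,w\}$ divides $F$, so
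$$\langle jx\rangle\ge\eta/F>4\zeta.$$
With the other coefficients fixed, at most one value of $c_\ell$ can thus give $\langle\alpha t_c-\psi\rangle\le2\zeta$. The coefficients are drawn after the claim, so this event has probability at most $1/w$.

Outside this event, a regular run that stops has $\langle\alpha t^*-\psi\rangle>\zeta>3\zeta^4$. By Eqn (9), $t^*$ is not a mark. Hence $t^*+B=du^2$ with $d>1$ squarefree. By Lemma 2, $d$ is deceptive with probability $o(1)$.

Suppose that $d$ is not deceptive. A prime passes the test only if it divides $t^*+B$ or has $d$ as a nonzero square. The integer $t^*+B$ has $O(z^{1/1000})$ prime divisors, each of $\mu$-mass $O(1/z)$. One prime therefore passes with probability at most $3/4+1/100+o(1)\le4/5$.

In total, the success probability is at most
$$\varepsilon/10+e^{-1/\zeta}+1/w+(4/5)^g+o(1)\le\varepsilon/2.$$

### C.6 From the base MDP to Eqn (2)

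Let the base MDP have $n_0$ states, and take a polynomially bounded integer $L\ge(2n_0/\varepsilon)^{1/\kappa}$. Replace each state by a deterministic path of $L$ copies, with the original actions at the last copy. The new MDP has $n=Ln_0$ states. Set $T=LT_0$, and let $x_0$ be the first copy of the initial state.

Let $I(x)$ indicate the copies of goal states, and pay the reward $r_t=I(x_{t+1})-I(x_t)$. Random transitions lead only to non-goal states, so $r_t$ is a function of the current state and action. The rewards telescope and $I(x_0)=0$, which proves property 1.

Let $\tau\ge1$ be an independent geometric time with mean $1/(1-\gamma)$. Under any policy, the objective in Eqn (2) equals $\mathbb E\,I(x_{T+\tau})$. If $\tau<L$, then $x_{T+\tau}$ is a copy of the base state at time $T_0$. For $1/(1-\gamma)\le n^{1-\kappa}$, Markov's inequality gives
$$\Pr(\tau\ge L)\le n^{1-\kappa}/L=n_0/n^\kappa\le\varepsilon/2.$$
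Thus $J_{T,\gamma}(x_0)$ is within $\varepsilon/2$ of the optimal success probability in the base MDP. Sections C.4 and C.5 now give property 2. ∎
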